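# On the Saturation Property of Deep Rectifier Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the approximation classes of networks with activation $\max\{0,t\}^r$ depend on the power $r$. Without a restriction on the depth, they are known to coincide for all $r\ge2$. We prove a converse. Apart from small constant depths, the classes of two powers $r<s$ coincide if and only if $r\ge2$ and the permitted depth can be doubled by multiplying the number of weights by a constant. Otherwise they are separated by functions from a Besov space $B^\alpha_q(L^\tau)$ on the critical embedding line, at every rate above $\alpha/d$. At logarithmic depth, passing from the power $4$ to the power $2$ costs half of the rate in the worst case. The proofs rest on algebraic relations among the knots of a network with arbitrary real weights. These relations also show that each additional unit of polynomial degree can turn algebraic into root-exponential convergence.

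## 1. Introduction

The approximation rates of neural networks (NNs) on classical smoothness spaces are largely known, and they depend remarkably little on the activation function. Rectified linear units (ReLU) and rectified power units (RePU) of any order give the same worst case exponents. This leaves open whether the different networks approximate the same *functions* at a given rate.

### Contribution

In this work, we determine when they do. We first recall the closest results. Complexity always means the number of non-zero weights.

In [2], Ali and Nouy showed that functions from Besov spaces of smoothness $\alpha$ on the critical embedding line are approximated at rate $\alpha/d$ by RePU networks of bounded depth and any power $r\ge2$. ReLU networks of logarithmic depth attain every smaller rate. They connect the independence of $r$ to the *saturation property* of Gribonval, Kutyniok, Nielsen and Voigtlaender [8, Corollary 4.14]: the approximation classes of all powers $r\ge 2$ coincide. That property is proved under a growth condition on the depth, which covers neither of the two regimes of [2]. Our question is whether saturation persists there.

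Most of the available evidence suggests that it does. In [19, 16], it was shown that ReLU networks emulate polynomials and rational functions at a cost polylogarithmic in the accuracy. In [20], it was shown that piecewise polynomial activations have the same feasible rates on Hölder balls as the ReLU. Strictly above the critical line, ReLU networks already attain the rate $2\alpha/d$, see [13, 18]. In the other direction, bounded depth limits the rate at which ReLU networks approximate smooth functions [8, Theorem 4.17], but this concerns only large rates. The separations in [15, 11] compare depths rather than powers, and the dichotomy in [6] concerns the cost of training.

We show that a doubling condition on the depth is necessary for saturation, at every rate and in every dimension. We also quantify the loss when it fails. To our knowledge, no converse of the saturation property was known.

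Our main tool adapts a dimension count from algebraic complexity theory, due to Strassen [14] and to Shoup and Smolensky [12]. Independent radicals were used in that setting as the roots of hard polynomials by Heintz and Morgenstern [9] and by Baur and Halupczok [3]. We apply such a count to the knots of a network, which are algebraic functions of its weights. Scale invariance on the critical line then turns it into a statement about Besov functions.

### Outline

Sections 1.1 and 1.2 fix the framework, and Section 1.3 summarizes the results. Section 2 collects known constructions. In Section 3, we study knots and build the separating functions. Section 4 contains the main result, Theorem 4.3, and its companions.

### Notation and Terminology

We write $A\lesssim B$ if $A\le CB$ with a constant $C$ that depends only on fixed parameters. Throughout, $1\le p\le\infty$, the set $\Omega\subset\mathbb R^d$ is bounded, open and nonempty, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. Dilations and translations do not affect the complexity of networks, so we may assume $[1,2]\times[-1,1]^{d-1}\subset\Omega$.

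For $\alpha>0$, let $\ell:=\lfloor\alpha\rfloor+1$ and let $\omega_\ell$ be the modulus of smoothness of order $\ell$. The Besov space $B^\alpha_q(L^\tau(\Omega))$ has the quasi-norm
$$\|f\|_\tau+\Big(\int_0^1[\delta^{-\alpha}\omega_\ell(f,\delta)_\tau]^q\,\frac{d\delta}{\delta}\Big)^{1/q}.$$
We abbreviate a space on the *critical line* by
$$B^\alpha:=B^\alpha_q(L^\tau(\Omega)),\qquad 1/\tau=\alpha/d+1/p,\quad 0<q\le\tau .$$
With $\vartheta:=\min\{1,q\}$, the $\vartheta$-th power of each term of its quasi-norm is subadditive.

### 1.1. Neural Networks

Let $\rho_r(t):=\max\{0,t\}^r$ for $r\in\mathbb N$. A network of *depth* $L$ realizes a function
$$T_L\circ\boldsymbol\sigma_{L-1}\circ T_{L-1}\circ\cdots\circ\boldsymbol\sigma_1\circ T_1 .$$
The maps $T_l$ are affine, with arbitrary real coefficients. Each component of $\boldsymbol\sigma_l$, called a *hidden neuron*, is either some $\rho_r$ or the identity. Its *exponent* is $r$ or $1$, respectively. The *weights* are the non-zero entries of the linear parts of the $T_l$. We discard neurons without outgoing weights, so that a network with $n$ weights has at most $n$ hidden neurons.

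A *$\rho_r$-network* uses only $\rho_r$ and the identity. The case $r=1$ gives the ReLU networks. The *degree* of a network is the largest product of exponents along a directed path of hidden neurons, joined by weights and starting anywhere. Thus a $\rho_r$-network of depth $L$ has degree at most $r^{L-1}$.

### 1.2. Approximation Classes

For a sequence $\Sigma=(\Sigma_n)$ of nested subsets of $L^p(\Omega)$, set $E(f,\Sigma_n):=\inf_{g\in\Sigma_n}\|f-g\|_p$. For $\beta>0$ and $0<\bar q<\infty$, the class $A^\beta_{\bar q}(\Sigma)$ consists of all $f\in L^p(\Omega)$ with
$$\sum_{n\ge1}\frac1n\,[n^\beta E(f,\Sigma_n)]^{\bar q}<\infty .$$
For $\bar q=\infty$, we require $\sup_n n^\beta E(f,\Sigma_n)<\infty$. These classes do not change if we take closures, alter finitely many $\Sigma_n$, or replace $\Sigma_n$ by $\Sigma_{Kn}$.

A *depth function* is a nondecreasing map $\mathcal L:\mathbb N\to\mathbb N$ with $\mathcal L(n)\le n$. A network with more layers than weights is constant, so $\mathcal L(n)=n$ imposes no restriction. We use two families of realizations of networks with at most $n$ weights:

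- $\mathsf{RePU}^{r,\mathcal L}_n$, from $\rho_r$-networks of depth at most $\mathcal L(n)$;
- $\mathsf{Deg}^\Delta_n$, from networks of degree at most $\Delta$ and any depth.

In particular, $\mathsf{Deg}^1_n$ corresponds to ReLU networks of any depth. We write $A^\beta_{\bar q}(r,\mathcal L):=A^\beta_{\bar q}(\mathsf{RePU}^{r,\mathcal L})$.

### 1.3. Main Result

Let $r<s$, and let $\mathcal L$ be unbounded or eventually equal to a large constant. Theorem 4.3 states that
$$A^\beta_{\bar q}(r,\mathcal L)=A^\beta_{\bar q}(s,\mathcal L)$$
holds if and only if $r\ge2$ and
$$\mathcal L(Kn)\ge2\mathcal L(n)\quad\text{for some }K\in\mathbb N\text{ and all large }n.\tag{1.1}$$
The criterion is the same if both classes are intersected with $B^\alpha$, provided $\beta>\alpha/d$. Table 1 lists the loss in typical cases.

| Depth $\mathcal L(n)$ | Powers $r<s$ | Rate retained | Reference |
|---|---|---|---|
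| $n^a$, $0<a\le1$ | $r\ge2$ | $\beta$ | [8] |
| $(\log n)^a$, $a>0$ | $r\ge2$, $s=r^j$ | $j^{-1/a}\beta$ | this work |
| $\log\log n$ | $r\ge2$ | $0$ | this work |
| any unbounded | $r=1$ | $0$ | this work |

*Table 1. The rate that $\rho_r$-networks retain, up to an arbitrarily small loss, on all functions that $\rho_s$-networks approximate at rate $\beta$. The last three entries cannot be improved, see Corollary 4.4.*

Corollary 4.5 shows that the classes of a fixed power $r\ge2$ determine the depth function, under a mild growth condition. Theorem 4.6 separates degree $\Delta$ from degree $\Delta+1$ inside $B^\alpha$. Proposition 4.7 shows that the same separation strictly above the critical line would imply $\mathsf{PSPACE}\not\subset\mathsf{P/poly}$.

## 2. Preliminaries on Rectifier Networks

We use the calculus of [8], as stated in [2, Theorem 2.4]. Under composition, the numbers of weights add, and so do the depths. A sum of scalar $\rho_r$-networks with $n_i$ weights and depths at most $L$ is realized with at most $L+\sum_i n_i$ weights and depth at most $L$.

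Products are realized exactly by $\rho_2$-networks, since $t^2=\rho_2(t)+\rho_2(-t)$. On a fixed bounded set, ReLU networks approximate them to accuracy $\varepsilon\in(0,1)$ with $\mathcal O(1+\log(1/\varepsilon))$ weights [19].

The next two lemmas are versions of constructions in [8] and [15].

**Lemma 2.1 (Change of Power).** *Let $r,j\in\mathbb N$. Suppose a network has $n$ weights, depth $L$ and all exponents at most $r^j$. Then its realization is a uniform limit on $\Omega$ of realizations of $\rho_r$-networks with at most $C(r,j)n$ weights and depth at most $jL$.*

*Proof.* Set $R:=r^j$, so that $\rho_R$ is the $j$-fold composition of $\rho_r$. For $1\le i\le R$, the derivative of $\rho_R$ of order $R-i$ is continuous and is a multiple of $\rho_i$. By taking difference quotients, $\rho_i$ is therefore a locally uniform limit of linear combinations of at most $R$ translates of $\rho_R$.

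Replace each rectifier by such a combination, and each identity neuron by $j$ consecutive ones. This gives the stated complexity. Locally uniform convergence of continuous maps is preserved under composition. ∎

**Lemma 2.2 (Folding).** *Let $\nu,b\in\mathbb N$, and let $Y\subset\mathbb R$ be an arithmetic progression with $(2\nu)^b$ points. Then $\operatorname{dist}(\cdot,Y)$ is realized by a ReLU network of depth $2b+2$ with $\mathcal O(b\nu)$ weights.*

*Proof.* Split $Y$ into $\nu$ consecutive blocks of equal size, and let $Z$ be the set of their centers. The block with center $z$ is $z\pm Y'$, where $Y'$ is a progression of $(2\nu)^{b-1}$ positive numbers. A point of $Y$ nearest to $y$ lies in a block whose center is nearest to $y$. Hence
$$\operatorname{dist}(y,Y)=\operatorname{dist}(\operatorname{dist}(y,Z),Y').$$
The function $\operatorname{dist}(\cdot,Z)$ is piecewise linear with $2\nu-1$ knots, so it requires depth two and $\mathcal O(\nu)$ weights. After $b$ steps, only the distance to a single point remains. ∎

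## 3. Knots and Bump Systems

### 3.1. Knots

We begin with a classical fact from Kummer theory and include a proof. Euler's number $\mathrm e$ serves only as a convenient transcendental number.

**Lemma 3.1 (Independent Radicals).** *Let $t_1,\dots,t_M$ be distinct positive rationals, $D\in\mathbb N$ and $\xi_j:=(\mathrm e+t_j)^{1/D}$. If $Q\in\mathbb Q[X_1,\dots,X_M]$ has degree less than $D$ in each variable and $Q(\xi_1,\dots,\xi_M)=0$, then $Q=0$.*

*Proof.* Let $\zeta:=\exp(2\pi\mathrm i/D)$. The product
$$\prod_{\kappa\in\{0,\dots,D-1\}^M}Q(\zeta^{\kappa_1}X_1,\dots,\zeta^{\kappa_M}X_M)$$
is invariant under each substitution $X_j\mapsto\zeta X_j$. It thus equals $R(X_1^D,\dots,X_M^D)$ for a polynomial $R$ with algebraic coefficients. The polynomial $z\mapsto R(z+t_1,\dots,z+t_M)$ vanishes at $\mathrm e$, and hence identically.

Insert the principal branches $X_j=(z+t_j)^{1/D}$ near $z=\mathrm e$. One factor of the product must vanish identically. Analytic continuation along a loop that encircles $-t_j$ and no other $-t_i$ multiplies $X_j$ by $\zeta$ and fixes the other branches. So all factors vanish. At $z=\mathrm e$, this says that $Q$ vanishes on a product of $M$ sets of $D$ points each, which forces $Q=0$. ∎

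We call a tuple $(m,\Delta,D,N)\in\mathbb N^4$ *admissible* if $N$ is even and
$$N\log(D/\Delta)>4m\log(ND\Delta).\tag{3.1}$$
In particular, $D>\Delta$ and $N>4m$.

**Lemma 3.2 (Knots Avoid Radicals).** *Let $(m,\Delta,D,N)$ be admissible, and let $\Xi$ consist of the numbers $(\mathrm e+t)^{1/D}$ for $N$ distinct positive rationals $t$. There exists $\eta>0$ with the following property. If $g:\mathbb R\to\mathbb R$ is realized by a network with at most $m$ weights and degree at most $\Delta$, then, for at least $N/2$ points $\xi\in\Xi$, the function $g$ is a polynomial of degree at most $\Delta$ on $(\xi-\eta,\xi+\eta)$.*

*Proof.* First, we describe the knots. There are finitely many possibilities for the graph of the network and the activations of its neurons. Collect the weights and hidden biases in a vector $w\in\mathbb R^{2m}$, padded with zeros.

A *pattern* replaces each rectifier $\rho_i(t)$ by either $t^i$ or $0$. Under a pattern, the input of a hidden neuron becomes a polynomial $P\in\mathbb Z[w,x]$. Its degree in each single variable is at most $\Delta$. This follows by induction over the layers: the weights and the bias of a neuron enter its input linearly and do not occur in earlier layers, and the neuron multiplies degrees by at most its exponent.

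For given $w$, call $z\in\mathbb R$ a *knot* if it is a root of one of the polynomials $P(w,\cdot)$ that is not identically zero. Consider an open interval without knots. By induction over the layers, the input of each neuron agrees there with a single $P(w,\cdot)$, which is zero or has constant sign. So $g$ is a polynomial of degree at most $\Delta$ on this interval.

Let $\mathcal P$ be the set of all truncations in $x$ of the polynomials $P$, over all graphs, activations and patterns, that have positive degree in $x$. This finite set depends only on $m$ and $\Delta$. For every knot $z$, there is some $P\in\mathcal P$ with leading coefficient $a\in\mathbb Z[w]$ such that
$$P(w,z)=0,\qquad a(w)\ne0.\tag{3.2}$$

Second, we find a relation among any $M:=N/2$ knots. Fix $P_1,\dots,P_M\in\mathcal P$, with degrees $\delta_j\le\Delta$ in $x$ and leading coefficients $a_j$. Define
$$R_{j,0}:=1,\qquad R_{j,i+1}:=a_j\,x\,R_{j,i}-c_{j,i}P_j,$$
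where $c_{j,i}\in\mathbb Z[w]$ is the coefficient of $x^{\delta_j-1}$ in $R_{j,i}$. By induction, $R_{j,i}$ has degree less than $\delta_j$ in $x$ and at most $i\Delta$ in each component of $w$. Moreover, $R_{j,i}\equiv a_j^ix^i$ modulo $P_j$. For $\kappa\in\{0,\dots,D-1\}^M$, set
$$S_\kappa(w,x_1,\dots,x_M):=\prod_{j=1}^M a_j(w)^{D-\kappa_j}R_{j,\kappa_j}(w,x_j).$$
These $D^M$ polynomials have degree less than $\Delta$ in each $x_j$ and at most $MD\Delta$ in each component of $w$. By (3.1), they lie in a rational vector space of dimension at most
$$\Delta^M(MD\Delta+1)^{2m}\le\Delta^M(ND\Delta)^{2m}<D^M .$$
Hence $\sum_\kappa Q_\kappa S_\kappa=0$ for some rationals $Q_\kappa$, not all zero. Set $Q(X):=\sum_\kappa Q_\kappa X^\kappa$. If each $z_j$ satisfies (3.2) with $P=P_j$, then $S_\kappa(w,z)=z^\kappa\prod_j a_j(w)^D$, and therefore $Q(z_1,\dots,z_M)=0$.

Finally, we have obtained finitely many polynomials $Q$, independent of $w$, such that every $M$-tuple of knots of any of our networks is a zero of one of them. By Lemma 3.1, none of them vanishes at an $M$-tuple of distinct points of $\Xi$. By continuity, there is $\eta>0$ such that none vanishes within distance $\eta$ of such a tuple in the maximum norm. Thus fewer than $M$ of the intervals $(\xi-\eta,\xi+\eta)$ contain a knot. ∎

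### 3.2. Bump Systems

We now place narrow bumps at the radicals. On the critical line, the ratio of the Besov norm to the $L^p$-norm of a bump stays bounded as its width shrinks. The size of $\eta$ therefore does not matter.

Fix $\alpha>0$ and an even piecewise polynomial $\phi\in C^\ell(\mathbb R)$ with $0\le\phi\le1$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Let $(m_k,\Delta_k,D_k,N_k)$, $k\in\mathbb N$, be admissible tuples with $D_k$ nondecreasing. Define the progressions
$$Y_k:=\Big\{\mathrm e+2^{-k}\Big(1+\frac{j}{N_k+1}\Big):1\le j\le N_k\Big\}$$
and, for widths $h_k>0$, the functions
$$\psi_k(t):=\phi\Big(\frac{\operatorname{dist}(\rho_{D_k}(t),Y_k)}{D_kh_k}\Big),\qquad f_k(x):=(N_kh_k^d)^{-1/p}\,\psi_k(x_1)\prod_{i=2}^d\phi\Big(\frac{x_i}{h_k}\Big).\tag{3.3}$$

**Lemma 3.3 (Bump Systems).** *The widths $h_k$ can be chosen such that, for all $k$,*

*(i) $\|f_k\|_p\le2^d$ and $\|f_k\|_{B^\alpha}\lesssim N_k^{\alpha/d}$;*

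*(ii) for every absolutely summable sequence $(c_j)$, the function $f:=\sum_jc_jf_j$ satisfies*
$$E(f,\mathsf{Deg}^{\Delta_k}_{m_k})\ge|c_k|/24 .$$

*Proof.* The intervals
$$I_k:=\big((\mathrm e+2^{-k})^{1/D_k},\,(\mathrm e+2^{1-k})^{1/D_k}\big)\subset(1,2)$$
are pairwise disjoint, since $D_k$ is nondecreasing. Fix $k$ and omit it from the notation. Take $\eta$ from Lemma 3.2 for $\Xi:=\{y^{1/D}:y\in Y\}$. Decrease it so that the intervals $U_\xi:=(\xi-\eta,\xi+\eta)$ are disjoint and contained in $I$. By equivalence of norms, there is $C_0>0$ with
$$\|P'\|_{L^\infty(-\eta,\eta)}\le C_0\|P\|_{L^p(\eta/2,\eta)}\tag{3.4}$$
for all polynomials $P$ of degree at most $\Delta$. Choose $h\le\min\{\eta/3,\,1/D,\,1/(2C_0)\}$.

(i) On $I$, we have $2<t^D<4$, and so $D\le(t^D)'\le4D$. It follows that $\psi$ is the sum of the $N$ functions $\phi((\rho_D(t)-\xi^D)/(Dh))$, $\xi\in\Xi$. Each of them vanishes for $|t-\xi|\ge h$ and equals $1$ for $|t-\xi|\le h/8$. Thus the support of $f_k$ has measure at most $N(2h)^d$, which gives the first bound.

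For $i\ge1$, the $i$-th derivative of $t^D/(Dh)$ on $I$ is at most $4D^{i-1}/h\le4h^{-i}$. By the chain rule, the derivatives of $f_k$ of order $\ell$ are $\lesssim(Nh^d)^{-1/p}h^{-\ell}$. A difference of order $\ell$ is supported in $\ell+1$ translates of the support of $f_k$. Hence
$$\omega_\ell(f_k,\delta)_\tau\lesssim(Nh^d)^{1/\tau-1/p}\min\{1,(\delta/h)^\ell\}=N^{\alpha/d}h^\alpha\min\{1,(\delta/h)^\ell\}.$$
Likewise, $\|f_k\|_\tau\lesssim N^{\alpha/d}h^\alpha$. Since $0<\alpha<\ell$, integration in $\delta$ gives the second bound.

(ii) Let $g\in\mathsf{Deg}^\Delta_m$ and fix $x'\in[-h/2,h/2]^{d-1}$. On $I$, we have $f(\cdot,x')=A\psi$ with $A:=c_k(Nh^d)^{-1/p}$. Absorbing $x'$ into the biases shows that Lemma 3.2 applies to $g(\cdot,x')$. So, for at least $N/2$ points $\xi$, this function is a polynomial $P$ of degree at most $\Delta$ on $U_\xi$.

For such a point, set $F:=A\psi-P$. We have $F=-P$ on $(\xi+\eta/2,\xi+\eta)$, so (3.4) gives $|P'|\le C_0\|F\|_{L^p(U_\xi)}$ on $U_\xi$. For $|t-\xi|\le h/8$, we have $\psi(t)=1$ and $\psi(t+2h)=0$. Consequently,
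$$|A|\le|F(t)|+|F(t+2h)|+2hC_0\|F\|_{L^p(U_\xi)} .$$
Taking the $L^p$-norm over these $t$ yields $|A|(h/4)^{1/p}\le3\|F\|_{L^p(U_\xi)}$. We sum the $p$-th powers over the $N/2$ intervals and integrate over $x'$, with the usual modification for $p=\infty$. This gives
$$\|f-g\|_p\ge\tfrac13|A|\,(Nh^d/8)^{1/p}\ge|c_k|/24 .\qquad∎$$

## 4. Saturation of Approximation Classes

By Lemma 3.3, networks of low degree approximate the functions $f_k$ poorly. We first check that networks able to form the power $\rho_{D_k}$ approximate them at little cost. Comparing the two estimates then gives our results. From now on, the widths are those of Lemma 3.3.

**Lemma 4.1 (Bump System Complexity).**

*(i) Let $s\ge2$, $D_k=s^J$ and $N_k=(2\nu)^b$. Then $f_k$ is a uniform limit on $\Omega$ of realizations of $\rho_s$-networks with at most $C(J+\nu)$ weights and depth at most $J+L_*$. Here $L_*$ depends only on $b,\alpha,d$, and $C$ depends in addition on $s$.*

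*(ii) Let $N_k=2^b$ and $0<\varepsilon<1$. There is a ReLU network with at most $C(b+\log(1/\varepsilon))$ weights, where $C$ depends only on $\alpha,d$, whose realization $G$ satisfies*
$$\|f_k-G(\rho_{D_k}(x_1),x_2,\dots,x_d)\|_p\le2^{d+1}\varepsilon .$$

*Proof.* Up to scalings, (3.3) is a composition of three maps. The first applies $\rho_{D_k}$ to the first coordinate. The second applies $\operatorname{dist}(\cdot,Y_k)$ to it. Both pass on the other coordinates by identity neurons. The third is $\Psi(z):=\prod_{i=1}^d\phi(z_i)$.

The function $\phi$ is a linear combination of positive powers of translates of $\rho_1$. Hence $\Psi$ is built from a fixed number of ReLUs, affine maps and products, and it is realized by a fixed network with exponents $1$ and $2$.

(i) The first map requires $J$ hidden layers and $d(J+1)$ weights. The second is given by Lemma 2.2. All exponents in the composition are at most $s$, so Lemma 2.1 applies with $r=s$ and $j=1$.

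(ii) Approximating the products gives a ReLU network with $\mathcal O(1+\log(1/\varepsilon))$ weights whose realization $H$ satisfies $|H-\Psi|\le\varepsilon$ on $[-2,2]^d$. The function
$$\tilde\Psi(z):=\min\{\rho_1(H(z)-\varepsilon),\ \rho_1(2-\max_i|z_i|)\}$$
has complexity of the same order. It vanishes outside $[-1,1]^d$ and differs from $\Psi$ by at most $2\varepsilon$. Replace $\Psi$ by $\tilde\Psi$ and use Lemma 2.2 with $\nu=1$. The error is at most $2\varepsilon(N_kh_k^d)^{-1/p}$, and it is supported on a set of measure at most $N_k(2h_k)^d$. ∎

The next lemma shows that an inclusion between approximation classes forces an inequality between the degrees available to the two families of networks.

**Lemma 4.2 (Degree Estimate).** *Let $s\ge2$, $r\ge1$, $\beta\ge\gamma>0$ and $0<\bar q\le\infty$. Assume either $\lambda>1$ and $\alpha/d<\gamma$, or $\lambda=1$ and $\alpha/d<\gamma/2$. There exists $L_0$, depending only on $\alpha,\beta,\gamma,d$, with the following property. If two depth functions satisfy*
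$$B^\alpha\cap A^\beta_{\bar q}(s,\mathcal L)\subset A^\gamma_\infty(r,\mathcal L'),\tag{4.1}$$
*then, for some $K\in\mathbb N$ and all large $n$,*
$$(\mathcal L(n)-L_0)\log s\le\lambda\,\mathcal L'(\lceil Kn^{\beta/\gamma}\rceil)\log r.\tag{4.2}$$

*Proof.* Choose $\mu$ with $\mu\alpha/d<\gamma$, where $\mu>1$ in the first case and $\mu>2$ in the second. Fix an integer $b>\mu\beta/\gamma$, take $L_*$ from Lemma 4.1(i), and set $L_0:=L_*+1$. Suppose that, for every $K$, (4.2) fails for infinitely many $n$. We construct a function that violates (4.1).

First, we select the parameters. Fix $k\in\mathbb N$ and $K:=\lceil4^{k/\gamma}\rceil$. For an $n$ at which (4.2) fails, set
$$m:=\lceil Kn^{\beta/\gamma}\rceil,\quad \Delta:=r^{\mathcal L'(m)},\quad D:=s^{\mathcal L(n)-L_*},\quad \nu:=\lceil m^{\mu/b}\rceil,\quad N:=(2\nu)^b .$$
Then $D>2\Delta^\lambda$ and $m^\mu\le N\le4^bm^\mu$. Moreover,
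$$\frac{\log(ND\Delta)}{\log(D/\Delta)}\le\log_2N+2\,\frac{\log D}{\log(D/\Delta)} .$$
If $\lambda>1$, the last fraction is at most $\lambda/(\lambda-1)$. If $\lambda=1$, it is at most $\log_2D\le m\log_2s$, because $\mathcal L(n)\le n\le m$. In both cases, the choice of $\mu$ gives (3.1) once $n$ is large. By the choice of $b$ and $\mu$, large $n$ also satisfy
$$\nu\le n,\qquad N^{\alpha/d}\le n^\beta .\tag{4.3}$$
Pick such an $n=n_k$ for every $k$, with $n_{k+1}\ge2n_k$. This defines admissible tuples $(m_k,\Delta_k,D_k,N_k)$ with $D_k$ nondecreasing. Set
$$f:=\sum_kc_kf_k,\qquad c_k:=2^{-k}n_k^{-\beta}.$$

Second, we show that $f$ belongs to the left-hand side of (4.1). By Lemma 3.3(i) and (4.3), we have $\|c_kf_k\|_{B^\alpha}\lesssim2^{-k}$, so $f\in B^\alpha$.

By Lemma 4.1(i), the function $f_j$ is a limit of $\rho_s$-networks with $\mathcal O(n_j)$ weights and depth at most $\mathcal L(n_j)$. Since $\sum_{j\le k}n_j\le2n_k$, there is $C_1\in\mathbb N$ such that the $k$-th partial sum of $f$ lies in the closure of $\mathsf{RePU}^{s,\mathcal L}_{C_1n_k}$. Therefore
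$$E(f,\mathsf{RePU}^{s,\mathcal L}_n)\le2^d\sum_{j\ge k}c_j\lesssim2^{-k}n_k^{-\beta}\qquad\text{for }C_1n_{k-1}\le n<C_1n_k .$$
This range of $n$ contributes $\lesssim2^{-k\bar q}$ to the sum defining $A^\beta_{\bar q}$, and $\lesssim2^{-k}$ to the supremum if $\bar q=\infty$. Thus $f\in A^\beta_{\bar q}(s,\mathcal L)$.

Finally, $\mathsf{RePU}^{r,\mathcal L'}_{m_k}\subset\mathsf{Deg}^{\Delta_k}_{m_k}$. By Lemma 3.3(ii),
$$m_k^\gamma\,E(f,\mathsf{RePU}^{r,\mathcal L'}_{m_k})\ge4^kn_k^\beta c_k/24=2^k/24 .$$
So $f\notin A^\gamma_\infty(r,\mathcal L')$. ∎

We can now prove the main result.

**Theorem 4.3 (Characterization of Saturation).** *Let $1\le r<s$, $\beta>\alpha/d$ and $0<\bar q\le\infty$. There exists $L_1$, depending only on $r,s,\alpha,\beta,d$, such that the following are equivalent for every depth function with $\sup_n\mathcal L(n)\ge L_1$.*

*(i) $A^\beta_{\bar q}(r,\mathcal L)=A^\beta_{\bar q}(s,\mathcal L)$.*

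*(ii) $B^\alpha\cap A^\beta_{\bar q}(r,\mathcal L)=B^\alpha\cap A^\beta_{\bar q}(s,\mathcal L)$.*

*(iii) $r\ge2$, and $\mathcal L$ satisfies the doubling condition (1.1).*

*Proof.* Clearly (i) implies (ii).

Assume (ii). Then (4.1) holds with $\gamma=\beta$ and $\mathcal L'=\mathcal L$. If $r=1$, then (4.2) gives $\sup_n\mathcal L(n)\le L_0$, which we exclude by taking $L_1>L_0$. If $r\ge2$, define $\lambda>1$ by $\lambda^3=\log s/\log r$. Take $L_1$ so large that $L-L_0\ge L/\lambda$ for all $L\ge L_1$. Then (4.2) gives $\mathcal L(Kn)\ge\lambda\mathcal L(n)$ for all large $n$. Iterating this a fixed number of times yields (1.1).

That (iii) implies (i) is the saturation property of [8], and we recall the argument. By Lemma 2.1, the set $\mathsf{RePU}^{r,\mathcal L}_n$ lies in the closure of $\mathsf{RePU}^{s,\mathcal L}_{Cn}$. Conversely, choose $j$ with $r^j\ge s$. By (1.1), there is $K'\ge C(r,j)$ with $\mathcal L(K'n)\ge j\mathcal L(n)$ for large $n$. For these $n$, Lemma 2.1 places $\mathsf{RePU}^{s,\mathcal L}_n$ in the closure of $\mathsf{RePU}^{r,\mathcal L}_{K'n}$. ∎

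Since $\alpha$ can be taken small, (i) and (iii) are equivalent for every $\beta>0$. The threshold $\alpha/d$ for (ii) is sharp. Indeed, let $\Omega$ be Lipschitz and $1<p<\infty$. By [2, Lemma 4.2], we have $B^\alpha\subset A^{\alpha/d}_\infty(r,\mathcal L)$ for every $r\ge2$, once $\sup_n\mathcal L(n)$ is large enough. So (ii) holds for $r\ge2$ and $\beta<\alpha/d$, whether or not (1.1) does.

**Corollary 4.4 (Loss of Rate).** *Let $1\le r<s$, $\beta,\gamma>0$ and $0<\bar q\le\infty$, and consider the inclusion*
$$A^\beta_{\bar q}(s,\mathcal L)\subset A^\gamma_\infty(r,\mathcal L).\tag{4.4}$$

*(i) Let $r\ge2$, and suppose $\mathcal L(n)/(\log n)^a$ has a finite positive limit for some $a>0$. Then (4.4) holds if $\gamma<\lceil\log_rs\rceil^{-1/a}\beta$, and it fails if $\gamma>(\log_rs)^{-1/a}\beta$.*

*(ii) Let $\mathcal L$ be unbounded, and suppose $r=1$ or $\mathcal L(n^2)/\mathcal L(n)\to1$. Then (4.4) fails for all $\beta$ and $\gamma$.*

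*Proof.* For the negative statements, we may decrease $\gamma$ to $\min\{\gamma,\beta\}$. Assume (4.4), apply Lemma 4.2 with $\lambda=1$ and a small $\alpha$, divide (4.2) by $\mathcal L(n)$, and let $n\to\infty$. In case (i), we obtain $\log s\le(\beta/\gamma)^a\log r$. In case (ii), we obtain $\log s\le\log r$. Both contradict the assumptions.

For the positive statement, let $j:=\lceil\log_rs\rceil$ and $\theta:=\beta/\gamma>j^{1/a}$. For large $n$, we have $n^\theta\ge C(r,j)n$ and $\mathcal L(\lceil n^\theta\rceil)\ge j\mathcal L(n)$. By Lemma 2.1, the set $\mathsf{RePU}^{s,\mathcal L}_n$ lies in the closure of $\mathsf{RePU}^{r,\mathcal L}_{\lceil n^\theta\rceil}$. This gives (4.4). ∎

Taking $r=s$ in Lemma 4.2 yields a converse to the nestedness in depth from [8, Lemma 3.12].

**Corollary 4.5 (Classes Determine Depth).** *Let $r\ge2$, $\beta>0$ and $0<\bar q\le\infty$. Suppose $\mathcal L'(K_0n)\ge\mathcal L'(n)+1$ for some $K_0\in\mathbb N$ and all large $n$. Then $A^\beta_{\bar q}(r,\mathcal L)\subset A^\beta_{\bar q}(r,\mathcal L')$ if and only if $\mathcal L(n)\le\mathcal L'(Kn)$ for some $K\in\mathbb N$ and all large $n$.*

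*Proof.* Sufficiency is immediate from the definitions. For necessity, Lemma 4.2 with $\lambda=1$ and a small $\alpha$ gives $\mathcal L(n)\le\mathcal L'(Kn)+L_0\le\mathcal L'(K_0^{L_0}Kn)$ for large $n$. ∎

Next, we leave the depth free and restrict only the degree.

**Theorem 4.6 (Degree Hierarchy).** *For every $\Delta\in\mathbb N$ and $\alpha>0$, there exist $f\in B^\alpha$ and $c>0$ such that, for all $n\ge2$,*
$$E(f,\mathsf{Deg}^{\Delta+1}_n)\lesssim\exp(-c\sqrt n),\qquad E(f,\mathsf{Deg}^\Delta_n)\gtrsim n^{-\alpha/d}(\log n)^{-\alpha/d-2/\vartheta}.$$
*The upper bound is attained by networks in which a single neuron has exponent larger than $1$.*

*Proof.* Set $m_k:=2^k$, $\Delta_k:=\Delta$ and $D_k:=\Delta+1$. Let $N_k$ be the smallest power of two that makes the tuple admissible. By (3.1), we have $2^k\le N_k\lesssim k2^k$. Define $f:=\sum_kc_kf_k$ with $c_k:=k^{-2/\vartheta}N_k^{-\alpha/d}$.

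By Lemma 3.3(i), we have $\sum_k\|c_kf_k\|_{B^\alpha}^\vartheta<\infty$, so $f\in B^\alpha$. The lower bound is Lemma 3.3(ii) with $k=\lceil\log_2n\rceil$.

For the upper bound, approximate $f_1,\dots,f_k$ by Lemma 4.1(ii) with $\varepsilon=2^{-k}$. All $k$ networks share the neuron $\rho_{\Delta+1}(x_1)$. Their weighted sum has $\mathcal O(k^2)$ weights, and its distance to $f$ is $\lesssim2^{-k}+2^{-k\alpha/d}$. ∎

For this function, networks of degree $\Delta$ gain no power of $n$ over the rate of [2], however deep they are.

We conclude by examining the role of the critical line. On a cube, every function in a Besov space strictly above that line satisfies
$$\omega_1(f,\delta)_p\lesssim\delta^\sigma\quad\text{for some }0<\sigma\le1,\tag{4.5}$$
by the Besov embedding theorem, see [5]. Let $\mathsf{ETR}$ be the problem of deciding existential sentences over the ordered field $\mathbb R$. It belongs to $\mathsf{PSPACE}$ [4]. The following reduction is modeled on the barriers in [17], with an additional step to handle real weights.

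**Proposition 4.7 (Above the Critical Line).** *Suppose $\mathsf{ETR}$ has Boolean circuits of polynomial size. Let $\Omega=(0,1)^d$ and $\Delta\in\mathbb N$. Let $f\in L^p(\Omega)$ satisfy (4.5), with $f$ continuous if $p=\infty$. Then there is $C\in\mathbb N$ such that, for all $n$,*
$$E(f,\mathsf{Deg}^1_{Cn^C})\le E(f,\mathsf{Deg}^\Delta_n)+C2^{-\sigma n}.$$

*Proof.* Let $g\in\mathsf{Deg}^\Delta_n$ with $\varepsilon:=\|f-g\|_p\le\|f\|_p$, and set $h:=2^{-n}$.

First, we sample $g$. For $u\in(0,h)^d$, let $G_u$ equal $g(hi+u)$ on the cube $hi+(0,h)^d$, for $i\in\{0,\dots,2^n-1\}^d$. By the triangle inequality, the $L^p$-mean of $\|f-G_u\|_p$ over $u$ is at most $\varepsilon+2^d\omega_1(f,\sqrt d\,h)_p$. Fix $u$ for which $\|f-G_u\|_p$ does not exceed this bound. The values of $G_u$ are $\lesssim h^{-d}$. After adding a fixed integer offset and rounding down to multiples of $h$, they are nonnegative and have $\mathcal O(n)$ binary digits.

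Second, we compute these digits by Boolean circuits. Each digit is a Boolean function $\chi$ of the $dn$ bits of $i$. It is evaluated by $\mathcal O(n)$ arithmetic operations and comparisons, using $\mathcal O(n)$ real parameters, namely $u$ and the coefficients of the network. Let $\mathcal S$ be the class of Boolean functions obtained as these parameters vary.

By [7], the VC dimension of such a class is at most a constant times the number of parameters times the number of operations. Sauer's lemma then gives $\log\#\mathcal S=\mathcal O(n^3)$. By the majority-certificates lemma [1, Lemma 3], $\chi$ is the pointwise majority of $\mathcal O(dn)$ functions $\chi_j\in\mathcal S$, each of which is the only member of $\mathcal S$ consistent with some list of $\mathcal O(\log\#\mathcal S)$ input-output pairs.

Thus $\chi_j(i)=1$ if and only if there exist real parameters that are consistent with the $j$-th list and give the value $1$ at $i$. With one variable for each intermediate result, this is an instance of $\mathsf{ETR}$ of polynomial length in which only the bits of $i$ vary. So $\chi$ has a Boolean circuit of polynomial size.

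Finally, we pass to ReLU networks. Let $\theta>0$. Replacing comparisons by steep ramps, a ReLU network of polynomial size extracts the bits of $i$ from $x$ whenever every coordinate of $x$ has distance at least $\theta$ from $h\mathbb Z$. Negation and conjunction are realized by $1-a$ and $\rho_1(a+b-1)$, which preserve $[0,1]$. We obtain a realization $H$ of polynomial complexity, bounded independently of $\theta$, with $|H-G_u|\le h$ at all such $x$. For $p<\infty$, let $\theta\to0$.

For $p=\infty$, we use a median as in [10, 13]. Take $\theta<h/(4d+4)$ and the points
$$x^{(j)}:=(1-h)x+\frac{jh}{2d+2}(1,\dots,1),\qquad 1\le j\le2d+1 .$$
Each coordinate is within $\theta$ of $h\mathbb Z$ for at most one $j$. Hence at least $d+1$ of the values $H(x^{(j)})$ are within $\varepsilon+\mathcal O(h^\sigma)$ of $f(x)$. The same holds for their median, which a fixed ReLU network computes. ∎

Under the hypothesis of Proposition 4.7, root-exponential convergence at any fixed degree implies that ReLU networks converge faster than every power of $n$. Theorem 4.6 for a single Besov space strictly above the critical line would therefore imply $\mathsf{PSPACE}\not\subset\mathsf{P/poly}$.

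**Remark 4.8 (Size of the Weights and Small Depths).** As in [2, 8], the weights are unrestricted. Our lower bounds hold for all real weights, but the upper bounds use weights of size $1/h_k$, which we have not estimated. We make no claim about classes with a prescribed growth of the weights. We have also not determined the least $L_1$ in Theorem 4.3, nor the exact loss in Corollary 4.4(i) when $s$ is not a power of $r$.
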